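# WORST-CASE OSCILLATION OF A STRONGLY CONVERGENT EXTRAGRADIENT ALGORITHM FOR VARIATIONAL INEQUALITY AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

*The algorithm of Yao, Postolache and Yao converges strongly to a common solution of a monotone variational inequality and the fixed point problem of an $L$-Lipschitz pseudocontraction. We show that, for every $L>1$ and every admissible choice of parameters, this cannot be strengthened to a uniform bound on the number of $\varepsilon$-fluctuations, even in $\mathbb R^8$. For anchoring weights of order $n^{-a}$, $0<a\le1$, the worst-case number in $N$ steps on normalized problems has exact order $\min\{N,N^{1-a/2}/\varepsilon\}$, for small $\varepsilon$ and large $N$. In infinite dimensions, one orbit can make jumps exceeding any prescribed small null sequence. For nonincreasing weights of order $n^{-a}$ and constant step sizes, a uniform bound does hold along lacunary subsequences.*

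**Keywords:** Extragradient algorithm, pseudocontraction, variational inequality, fluctuation, lower bound.

**MSC2020:** 47H10, 47J25, 65J15.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. The operator $A\colon C\to H$ is monotone and $\kappa$-Lipschitz, and $S\colon C\to C$ is an $L$-Lipschitz pseudocontraction, that is, $I-S$ is monotone. We assume that the following problem is solvable:

$$\text{find } x^*\in\Omega:=VI(C,A)\cap \mathrm{Fix}(S). \tag{1}$$

Combining the steps of Tseng [16], Halpern [5] and Ishikawa [6], Yao, Postolache and Yao [17] proposed the iteration

$$\begin{cases}y_n=\mathrm{proj}_C[x_n-\mu_nAx_n],\\ z_n=\mathrm{proj}_C[y_n-\mu_n(Ay_n-Ax_n)],\\ u_n=\mathrm{proj}_C[\alpha_n\gamma f(x_n)+(I-\alpha_nB)z_n],\\ v_n=(1-\delta_n)u_n+\delta_nSu_n,\\ x_{n+1}=(1-\beta_n)u_n+\beta_nSv_n.\end{cases}\tag{2}$$

Here $x_0\in C$, the operator $B$ is bounded, linear and strongly positive, and $f$ is a contraction such that the Lipschitz constant of $\gamma f$ is below the coefficient of $B$. The step $\mu_n$ is the first of $\mu,\mu\lambda,\mu\lambda^2,\dots$ for which $\mu_n\|Ax_n-Ay_n\|\le\tau\|x_n-y_n\|$.

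Call the parameters *admissible* if $L>1$, $\mu,\gamma>0$, $\lambda,\tau,\alpha_n\in(0,1)$, and

(C1) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;

(C2) $0<\vartheta<\beta_n<\delta_n<1/(\sqrt{1+L^2}+1)$ and $\inf_n(\delta_n-\beta_n)>0$.

By [17, Theorem 3.1], $\{x_n\}$ then converges strongly to a point of $\Omega$. The last condition in (C2) is not listed in that theorem, but its proof uses it.

For iterations of Halpern type, one cannot expect rates of strong convergence [13]. The next strongest quantitative statement in the hierarchy of [10] is a bound on fluctuations. As in [1], let $J_\varepsilon$ of a sequence be the supremum of all $k$ for which there are indices

$$n_1<n_1'\le n_2<n_2'\le\dots\le n_k<n_k'\quad\text{with}\quad\|x_{n_j}-x_{n_j'}\|\ge\varepsilon .$$

For a linear nonexpansive operator, the classical Halpern iterates are ergodic averages. The inequality of Jones, Ostrovskii and Rosenblatt [7] then gives $J_\varepsilon=O(\varepsilon^{-2})$, uniformly in the operator. For nonlinear viscosity, hybrid steepest descent and Ishikawa iterations, rates of metastability are known [3, 9, 11, 12]. These are weaker than fluctuation bounds [10].

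We determine how much of this stronger behaviour is available for (2). Call a problem *normalized* if

$$\operatorname{diam}C\le2,\qquad B=I,\qquad \gamma f\equiv\bar u\in C .$$

Two of our results concern power weights:

(P) $K^{-1}(n+1)^{-a}\le\alpha_n\le K(n+1)^{-a}$, for some $K\ge1$ and $a\in(0,1]$.

Fix any admissible parameters. For normalized problems we prove the following.

(i) Under (P), the worst case of $J_\varepsilon(x_0,\dots,x_N)$ has order $\min\{N,N^{1-a/2}/\varepsilon\}$ for small $\varepsilon$ and large $N$. This order is attained in $\mathbb R^8$ (Theorem 3.1).

(ii) Whether or not (P) holds, there is no uniform fluctuation bound in $\mathbb R^8$. In infinite dimensions, every small null sequence in $\ell_2$ is, up to prescribed errors, the image of a subsequence of one orbit under a linear map of norm at most one (Theorem 3.2).

(iii) Under (P), no uniform bound holds along times $n_k$ with $n_{k+1}/n_k\to1$. If also $\alpha_n$ is nonincreasing, $\beta_n$ and $\delta_n$ are constant, and $\mu\kappa\le\tau$, then a uniform bound holds whenever $\inf n_{k+1}/n_k>1$ (Theorem 3.3).

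**Remark 1.1.** The parameters are fixed before the problem is chosen, so the oscillation is not caused by irregular weights. In all our examples $A$ is constant, so the line search never backtracks. The assumption $L>1$ is essential for such examples (Remark 3.2).

The closest earlier examples known to us show that Mann's iteration can diverge for a Lipschitz pseudocontraction [2], and that an extragradient step need not be nonexpansive [4]. We know of no earlier fluctuation estimate for (2).

## 2. Preliminaries

From now on, admissible parameters are fixed. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on them, never on the problem. Condition (C2) gives

$$\delta_n<\tfrac12,\qquad 1-2\delta_n>L^2\delta_n^2,\qquad \sup_n L\delta_n<1 .$$

Consider a normalized problem. Put $G=I-S$, $\tilde z_n=y_n-\mu_n(Ay_n-Ax_n)$ and

$$\varrho_n=\|x_n-y_n\|+\|Gu_n\|+\alpha_n .$$

Let $(\xi_n^k,\Gamma_n^k)$, $k=1,\dots,4$, denote the pairs

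$$(y_n,\,x_n-\tilde z_n),\quad (z_n,\,\tilde z_n-z_n),\quad (u_n,\,\beta_n\delta_nGu_n),\quad (v_n,\,\beta_nGv_n).$$

They lie in the graphs of the monotone operators $\mu_nA+N_C$, $N_C$, $\beta_n\delta_nG$ and $\beta_nG$, where $N_C$ is the normal cone. Since $\|\tilde z_n-y_n\|\le\tau\|x_n-y_n\|$ and $u_n-Sv_n=\delta_nGu_n+Gv_n$, we have

$$\|\xi^k_n-x_n\|+\|\Gamma_n^k\|+\|x_{n+1}-x_n\|\lesssim\varrho_n,\qquad \sum_k\Gamma_n^k=x_n-x_{n+1}+\alpha_n(\bar u-z_n).\tag{3}$$

The next lemma is the basic estimate of [17], with the monotone terms retained.

**Lemma 2.1.** *There is $c>0$ such that, for every normalized problem and every $w\in C$,*

$$\begin{aligned}\|x_{n+1}-w\|^2\le{}&(1-\alpha_n)\|x_n-w\|^2+\alpha_n\big(\|\bar u-w\|^2-\|\bar u-x_n\|^2\big)\\&-c\varrho_n^2+O(\alpha_n^2)-2\sum_k\langle\Gamma_n^k,\xi_n^k-w\rangle .\end{aligned}\tag{4}$$

*In particular, for $x^*\in\Omega$,*

$$c\varrho_n^2\le\|x_n-x^*\|^2-\|x_{n+1}-x^*\|^2+O(\alpha_n).\tag{5}$$

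*Proof.* We omit the index $n$. Expanding squares gives

$$\begin{aligned}\|\tilde z-w\|^2&\le\|x-w\|^2-(1-\tau^2)\|x-y\|^2-2\langle\Gamma^1,y-w\rangle,\\ \|z-w\|^2&\le\|\tilde z-w\|^2-2\langle\Gamma^2,z-w\rangle,\\ \|u-w\|^2&=\|z-w\|^2+\alpha\big(\|\bar u-w\|^2-\|x-w\|^2-\|\bar u-x\|^2\big)+O(\alpha\varrho).\end{aligned}$$

Let $d=u-Sv$. Then $\|d-Gu\|\le L\delta\|Gu\|$. Hence $\|d\|\gtrsim\|Gu\|$ and

$$2\langle Gv,Gu\rangle=\|d\|^2+(1-2\delta)\|Gu\|^2-\|d-Gu\|^2\ge\|d\|^2 .$$

Since $x_{n+1}=u-\beta d$ and $u-v=\delta Gu$, it follows that

$$\|x_{n+1}-w\|^2\le\|u-w\|^2-\beta(\delta-\beta)\|d\|^2-2\langle\Gamma^3,u-w\rangle-2\langle\Gamma^4,v-w\rangle .$$

Add the four distance estimates and apply Young's inequality to $O(\alpha\varrho)$. This proves (4). All four graphs contain $(x^*,0)$, which gives (5). □

Call a normalized problem *simple* if $C$ is compact, $\Omega=\{0\}$, and $A$ is a constant vector of norm at most $1/\mu$.

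**Lemma 2.2.** *Take finitely or countably many simple problems, with orbits $\{x_n^{(k)}\}$, and weights $\pi_k>0$ with $\sum\pi_k^2\le1$. Then $x_n=(\pi_kx_n^{(k)})_k$ is the orbit of a simple problem in the Hilbert direct sum.*

*Proof.* Set $C=\prod\pi_kC_k$, $A=(\pi_kA_k)_k$, $\bar u=(\pi_k\bar u_k)_k$ and $Sx=(\pi_kS_k(x^k/\pi_k))_k$. The set $C$ is compact because its tails are uniformly small. The other properties follow by summing over the components. Since $A$ is constant, $\mu_n=\mu$, and (2) acts componentwise. □

## 3. Main results

We first construct a family of simple problems. Identify $\mathbb R^8$ with $\mathbb R^2\times\mathbb C^3$, and let $\ell=\min\{L-1,1\}/8$. Fix a smooth function $\chi\colon\mathbb R\to[0,1]$ that vanishes on $(-\infty,1/2]$ and equals $1$ on $[1,\infty)$. For positive constants $c_*,c_0,g$, define the smooth functions

$$U(Z)=Z\Big(1-\chi\Big(\frac{2|Z|}{c_*\vartheta}\Big)\Big),\qquad V(Z)=\frac{Z}{|Z|}\,\chi\Big(\frac{4|Z|}{c_*\vartheta^2}\Big),\qquad V(0)=0,$$

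$$\Psi(h,T,Z,P,Q)=\chi(2h)\operatorname{Re}\Big[c_*\Big(1-\chi\Big(\frac{2T}{\vartheta}\Big)\Big)Z\bar P-\chi\Big(\frac{2T}{\vartheta}\Big)\Big(\frac g{c_*}U(Z)\bar P+c_0V(Z)\bar Q\Big)\Big].$$

Choose first $c_*$, and then $c_0\le\ell^2$, so small that for all $g\in(0,c_0]$,

$$\|\nabla\Psi\|\le\ell,\quad\|\nabla^2\Psi\|\le\ell\quad\text{on }\{0\le h\le1,\ |Z|\le T\le2,\ |P|\le2,\ |Q|\le2\}.\tag{6}$$

Both constants depend only on $L$ and $\vartheta$.

**Example 3.1.** Let $0<r\le1/4$, $D\ge1$, $\omega>0$ and $2\omega^2\le g\le c_0$. Put $s=r/\sqrt D$ and

$$C=\{x=(h,t,\zeta,p,q):\ 0\le h\le1,\ |\zeta|\le t\le2s,\ |p|\le2s,\ |q|\le2r\}.$$

Let $\Pi_r$ be the projection of $\mathbb C$ onto the disc of radius $r$ centred at $0$. Define

$$\begin{aligned}\Phi(x)&=s^2\Psi(h,\,t/s,\,\zeta/s,\,p/s,\,q/r),\\ Wx&=(\partial_h\Phi,\ \partial_t\Phi,\ \nabla_\zeta\Phi,\ -\nabla_p\Phi,\ -\nabla_q\Phi),\\ S_0x&=((1-s^2)h,\ sh,\ 0,\ \Pi_sp,\ \Pi_rq),\\ Sx&=S_0x+(0,0,0,i\omega p,i\omega q)+Wx .\end{aligned}$$

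Finally, let $A\equiv(0,4s/\mu,0,0,0)$, $\bar u=(1,0,0,0,0)$ and $x_0=(1,0,0,\vartheta s/2,0)$.

**Remark 3.1.** The Tseng step will erase $(t,\zeta)$. The first evaluation of $S$ then copies a multiple of $p$ into $\zeta$, and the second uses this copy to push $p$ and $q$ outwards. Thus $p$ is a small self-sustained oscillator, which drives $q$ at resonance. The signs in $W$ are those of the operator associated with a saddle function [14].

**Lemma 3.1.** *Example 3.1 is a simple problem. Moreover, $z_n$ is obtained from $x_n$ by setting $t=\zeta=0$.*

*Proof.* Since $s\le r\le1/4$, we have $\operatorname{diam}C\le2$ and $\|A\|\le1/\mu$. Also $\omega\le\ell\le1/8$.

*Invariance.* By (6), the five components of $Wx$ have moduli at most $\ell s^2,\ell s,\ell s,\ell s,\ell r$. They vanish if $h\le1/4$, and then clearly $Sx\in C$. If $h\ge1/4$, the first component of $Sx$ lies in $[0,1]$, the second lies in $[s/8,9s/8]$, and the third has modulus at most $s/8$. The last two have moduli at most $(1+3\ell)s$ and $(1+3\ell)r$. Hence $S(C)\subset C$.

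*Lipschitz constant.* The map $S_0$ is nonexpansive, and $\|\nabla^2\Phi\|\le\ell$ on $C$. So $S$ has Lipschitz constant at most $1+\omega+\ell\le L$.

*Monotonicity of $I-S$.* Let $x,x'\in C$. Write $x-x'=(h,t,\zeta,p,q)$ and $E=s^2h^2+t^2+|\zeta|^2$. Since $I-\Pi_s$ and $I-\Pi_r$ are monotone,

$$\langle(I-S_0)x-(I-S_0)x',x-x'\rangle\ge s^2h^2-sht+t^2+|\zeta|^2\ge E/2 .$$

The rotation term contributes zero. In the quadratic form of the derivative of $W$, the mixed derivatives between $(h,t,\zeta)$ and $(p,q)$ cancel. The $(p,q)$ block vanishes because $\Phi$ is linear in $(p,q)$. By (6), the remaining block contributes at most $\ell E$. Integrating along the segment gives $\langle Wx-Wx',x-x'\rangle\le\ell E$. Hence $I-S$ is monotone.

*The Tseng step and the solution set.* For $x\in C$ we have $t-4s\le-|\zeta|$, so $(t-4s,\zeta)$ belongs to the polar of the cone $\{|\zeta|\le t\}$. This proves the assertion about $z_n=y_n$. The set $VI(C,A)$ is the face $t=\zeta=0$. On this face,

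$$Sx=\big((1-s^2)h,\ sh,\ c_*\chi(2h)p,\ \Pi_sp+i\omega p,\ \Pi_rq+i\omega q\big).\tag{7}$$

Thus $Sx=x$ holds there exactly when $h=p=q=0$. □

To describe the orbit, put

$$m_n=1-\beta_n\delta_n\omega^2+i\beta_n(1+\delta_n)\omega,\qquad c_1=\vartheta^4\ell .$$

By (C2),

$$|m_n|^2\le1-\beta_n\delta_n\omega^2\big[1-2\delta_n-\delta_n^2(1+\omega^2)\big]\le1-\vartheta^4\omega^2(L^2-1-\omega^2).$$

Consequently,

$$1-\omega^2\le|m_n|\le1-c_1\omega^2.\tag{8}$$

Define $d_0=\tilde d_0=0$ and

$$d_{n+1}=(1-\alpha_n)d_n+1,\qquad\tilde d_{n+1}=(1-\alpha_n)|m_n|\tilde d_n+1 .$$

Then $\tilde d_n\le\min\{d_n,1/(c_1\omega^2)\}$. Let $n(g)$ be the least positive integer such that

$$\prod_{l=j}^n\big[(1-\alpha_l)(1+\vartheta^2g/2)\big]\ge1\quad\text{whenever }n\ge n(g),\ 0\le j\le n.\tag{9}$$

It exists because $\alpha_n\to0$.

**Lemma 3.2.** *In Example 3.1, assume that*

$$\tilde d_n\le D\quad\text{and}\quad r^2d_n\le D/4\qquad(n\le N).\tag{10}$$

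*Then there are numbers $\phi_n\in\mathbb R$ and $\upsilon_n\in[0,1]$, with $\upsilon_n=1$ for $n(g)\le n<N$, such that the following holds. Define $b_0=0$ and $b_{n+1}=(1-\alpha_n)|m_n|b_n+\beta_n\upsilon_n$. For $n\le N$, the last component $q_n$ of $x_n$ satisfies*

$$|q_n|\le\frac{c_0r\tilde d_n}{D},\qquad\Big|q_n-\frac{c_0rb_n}{D}e^{i\phi_n}\Big|\le c_0r\,\omega(1+gD).\tag{11}$$

*For $n<N$,*

$$\frac{\vartheta\omega}2\le\phi_{n+1}-\phi_n\le\omega,\qquad|\phi_{n+1}-\phi_n-\beta_n(1+\delta_n)\omega|\le g\omega.\tag{12}$$

*Proof.* Write $F=c_0s^2/r=c_0r/D$. We show by induction that, for $n\le N$,

$$1-h_n\le s^2d_n,\qquad0<|p_n|\le3s/4,\qquad|q_n|\le F\tilde d_n.\tag{13}$$

This holds for $n=0$. Assume it for some $n<N$. By (10) and Lemma 3.1, $u_n=(h',0,0,p',q')$, where $h'\ge h_n\ge3/4$, $p'=(1-\alpha_n)p_n$ and $q'=(1-\alpha_n)q_n$. By (7),

$$v_n=\big((1-\delta_ns^2)h',\ \delta_nsh',\ \delta_nc_*p',\ (1+i\delta_n\omega)p',\ (1+i\delta_n\omega)q'\big).$$

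Near $v_n$, both $\chi(2h)$ and $\chi(2T/\vartheta)$ equal $1$, and both disc projections act as the identity. Evaluating $Sv_n$ gives $h_{n+1}\ge h'-s^2$ and

$$p_{n+1}=(m_n+g\beta_n\delta_n\upsilon_n')p',\qquad q_{n+1}=m_nq'+F\beta_n\upsilon_n\frac{p_n}{|p_n|}.\tag{14}$$

Here $\upsilon'_n,\upsilon_n\in[0,1]$ are the cutoff factors of $U$ and $V$ at $Z=\delta_nc_*p'/s$. Since $\vartheta<\delta_n<1/2$, they satisfy

$$\upsilon_n'=1\ \text{ if }|p'|\le\frac{\vartheta s}2,\qquad\upsilon'_n=0\ \text{ if }|p'|\ge\frac s2,\qquad\upsilon_n=1\ \text{ if }|p'|\ge\frac{\vartheta s}4.$$

In particular, $0<|p_{n+1}|\le\max\{(1+g)s/2,|p_n|\}$. As $1-h'=(1-\alpha_n)(1-h_n)$, we obtain (13) for $n+1$.

Now let $n(g)\le n<N$. Let $j<n$ be the last index with $|p_j|\ge\vartheta s/2$; it exists by the choice of $p_0$. The multiplier of $p'$ in (14) has modulus at least $1-\omega^2$ at step $j$, and at least $1+\vartheta^2g/2$ at steps $j+1,\dots,n-1$. By (9),

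$$(1-\alpha_n)|p_n|\ge\frac{1-\omega^2}{(1+\vartheta^2g/2)^2}\cdot\frac{\vartheta s}2\ge\frac{\vartheta s}4 .$$

Hence $\upsilon_n=1$.

Put $\phi_0=0$ and $\phi_{n+1}-\phi_n=\psi_n:=\arg(m_n+g\beta_n\delta_n\upsilon_n')$, so that $p_n=|p_n|e^{i\phi_n}$. Both $\psi_n$ and $\arg m_n$ have the form $\arctan(Y/X)$, where

$$Y=\beta_n(1+\delta_n)\omega\in[\vartheta\omega,3\omega/4],\qquad|X-1|\le g/4 .$$

Such an angle lies in $[Y/2,\omega]$. It differs from $Y$ by at most $g\omega/4+\omega^3/3\le g\omega/2$. This proves (12), and also $|\psi_n-\arg m_n|\le g\omega$.

Finally, $w_n=q_ne^{-i\phi_n}/F$ satisfies $|w_n|\le D$ and

$$w_{n+1}=e^{-i\psi_n}\big[(1-\alpha_n)m_nw_n+\beta_n\upsilon_n\big].$$

Therefore

$$|w_{n+1}-b_{n+1}|\le(1-\alpha_n)|m_n|\,|w_n-b_n|+g\omega D+\omega .$$

It follows that $|w_n-b_n|\le\tilde d_n\omega(1+gD)$, which gives (11). □

We can now determine the worst-case number of fluctuations.

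**Theorem 3.1.** *Let the parameters be admissible and satisfy (P). There are $\varepsilon_0>0$ and $N_0$ such that, for all $0<\varepsilon\le\varepsilon_0$ and $N\ge N_0$,*

$$\sup J_\varepsilon(x_0,\dots,x_N)\asymp\min\Big\{N,\frac{N^{1-a/2}}{\varepsilon}\Big\}.$$

*The supremum may be taken over all normalized problems, or only over simple problems in $\mathbb R^8$.*

*Proof.* *Upper bound.* Summing (5) over the block $2^j\le n+1<2^{j+1}$ gives $\sum\varrho_n^2\lesssim2^{j(1-a)}$. By the Cauchy–Schwarz inequality, $\sum\varrho_n\lesssim2^{j(1-a/2)}$ on this block. By (3),

$$\varepsilon J_\varepsilon(x_0,\dots,x_N)\le\sum_{n<N}\|x_{n+1}-x_n\|\lesssim N^{1-a/2}.$$

The bound $J_\varepsilon\le N$ is trivial.

*Lower bound.* By (P), $d_n\le KN^a$ for $n\le N$. Put $K'=4K^2+1/c_1$ and $c_2=\vartheta/(8K')$. In the setting of Lemma 3.2, suppose that

$$4K'\le D\le KN^a,\qquad c_1\omega^2D\le1,\qquad n(g)\le N/4,\qquad\omega(1+gD)\le c_2/4.\tag{15}$$

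For $j\ge N/4$, (P) and (8) give $(1-\alpha_j)|m_j|\ge1-K'/D$. Let $N/2\le n\le N$, and expand the recursion for $b_n$. Since $D/(2K')\le N/4$, each of the last $\lfloor D/(2K')\rfloor$ terms is at least $\vartheta/2$. Thus $b_n\ge c_2D$. With $\varepsilon=c_0c_2r$, (11) yields

$$|q_n-R_ne^{i\phi_n}|\le\varepsilon/4\quad\text{for some }R_n\ge\varepsilon .$$

Projecting on the direction $e^{i\phi_n}$ and using $\cos1>1/2$, we conclude that

$$N/2\le n<n'\le N,\quad\pi-1\le\phi_{n'}-\phi_n\le\pi\quad\Longrightarrow\quad|q_{n'}-q_n|\ge\varepsilon.\tag{16}$$

Set $\varepsilon_0=c_0c_2/4$. Given $\varepsilon\le\varepsilon_0$, choose

$$r=\frac{\varepsilon}{c_0c_2},\qquad D=\max\{D_*,4Kr^2N^a\},\qquad\omega=(c_1D)^{-1/2},\qquad g=\omega^{3/2}.$$

Here the constant $D_*\ge4K'$ is so large that $2\omega^2\le g\le c_0$ and

$$\omega(1+gD)=\omega+\sqrt\omega/c_1\le c_2/4 .$$

Condition (10) holds by the choice of $D$ and $\omega$. For large $N$, uniformly in $\varepsilon$, we have $D\le KN^a$ and hence $g\gtrsim N^{-3a/4}$. The mean of $-\log(1-\alpha_l)$ over $j\le l\le n$ is $O((n+1)^{-a}\log(n+2))$, uniformly in $j$. So (9) gives $n(g)\le N/4$ for large $N$, and (15) holds.

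By (12), a phase increase lying in $[\pi-1,\pi]$ is reached within $2\pi/(\vartheta\omega)$ steps. Since $N\omega\ge\sqrt{N/K}$ is large, repeated use of (16) gives

$$J_\varepsilon(x_0,\dots,x_N)\gtrsim N\omega\asymp\min\{N,N^{1-a/2}/\varepsilon\}.\qquad\square$$

For general weights we use many slow oscillators. Let $\mathbb T$ be the unit circle and put $c_3=c_0\vartheta/4$.

**Lemma 3.3.** *Let $\theta^1,\dots,\theta^k\in\mathbb T^M$, $\eta>0$ and $N_1\in\mathbb N$. There are $M$ problems from Example 3.1 and times $N_1<n_1<\dots<n_k$ such that, for $l=1,\dots,M$,*

$$|q_n^{(l)}|\le\eta\quad(n\le N_1),\qquad|q_{n_j}^{(l)}-c_3\theta^j_l|\le\eta\quad(1\le j\le k).$$

*Proof.* We may assume $\eta<\vartheta/2$. Take rationally independent $\nu_1,\dots,\nu_M\in(0,1]$. By Kronecker's theorem and translation invariance, there is $T$ such that every orbit segment of duration $T$ of the linear flow with frequencies $\nu_l$ is $\eta$-dense in $\mathbb T^M$ for the maximum norm. Set

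$$\Theta=\frac{2k(T+1)}{\vartheta\eta},\qquad g=\min\{c_0,\eta/\Theta\},\qquad r=\frac14,\qquad\omega_l=\frac{\Theta\nu_l}D,$$

where $D$ will be taken large.

Define $e_0=0$ and $e_{n+1}=(1-\alpha_n)e_n+\beta_n$. This sequence is unbounded because $\alpha_n\to0$. Also $e_n\ge\vartheta d_n$ and $e_{n+1}\le e_n+1$. Let $N+1$ be the first index at which it exceeds $\vartheta D$. Then $d_n\le D$ for $n\le N$, so (10) holds. Put $N'=N-\lfloor\eta D\rfloor$. Then $N'\ge\vartheta D/2-1>N_1$ for large $D$, and

$$\vartheta D-\eta D-1\le e_n\le\vartheta D\qquad(N'\le n\le N).$$

Comparing the recursions for $e_n$ and $b_n^{(l)}$, and using (8), we get

$$0\le e_n-b^{(l)}_n\le n(g)+\omega_l^2D^2\le n(g)+\Theta^2\qquad(n\le N).$$

Hence, for large $D$, we have $|b_n^{(l)}/D-\vartheta|\le2\eta$ on $[N',N]$. We also have $\omega_l(1+gD)\le2\eta$.

For $N'\le n\le N$, let $t_n=(\Theta/D)\sum_{j=N'}^{n-1}\beta_j(1+\delta_j)$. For large $D$, these numbers increase from $0$ to at least $k(T+1)$, in steps of at most $\eta$. By (12),

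$$|\phi_n^{(l)}-\phi_{N'}^{(l)}-\nu_lt_n|\le g\Theta\le\eta .$$

Apply the choice of $T$ on each interval $[(j-1)(T+1),(j-1)(T+1)+T]$. We find increasing $n_j\in[N',N]$ with $|e^{i\phi^{(l)}_{n_j}}-\theta_l^j|\le3\eta$ for all $l$. Now (11) gives

$$|q_{n_j}^{(l)}-c_3\theta_l^j|\le7c_0\eta/4\le\eta .$$

It also gives $|q_n^{(l)}|\le N_1/D\le\eta$ for $n\le N_1$ and large $D$. □

**Theorem 3.2.** *Let the parameters be admissible, and put $c_4=c_3/4$, which depends only on $L$ and $\vartheta$.*

(i) *The numbers $J_{c_4}(\{x_n\})$ are unbounded over simple problems in $\mathbb R^8$.*

(ii) *Let $w_j\in\ell_2$ satisfy $\|w_j\|\le c_4$ and $\|w_j\|\to0$, and let $\eta_j>0$. There are a simple problem in a separable Hilbert space $H$, a linear map $\Lambda\colon H\to\ell_2$ with $\|\Lambda\|\le1$, and times $n_1<n_2<\cdots$ such that*

$$\|\Lambda x_{n_j}-w_j\|\le\eta_j\qquad\text{for all }j .$$

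*Proof.* For (i), apply Lemma 3.3 with $M=1$, $\theta^j=(-1)^j$, $\eta=c_3/2$ and arbitrary $k$.

For (ii), first consider finitely many targets of norm at most $c_3/2$. They lie in a subspace that we identify with $\mathbb R^d$. Let $M=2^d$, and let $\sigma$ range over $\{-1,1\}^d$. The compact convex set

$$\Big\{M^{-1}\sum_\sigma a_\sigma\sigma:\ a_\sigma\in[-1,1]\Big\}$$

has support function $M^{-1}\sum_\sigma|\langle\sigma,y\rangle|\ge\|y\|/\sqrt3$, by Khintchine's inequality. So it contains the ball of radius $1/2$. Each target therefore equals $c_3M^{-1}\sum_\sigma(\operatorname{Re}\theta_\sigma)\sigma$ for some $\theta\in\mathbb T^M$.

Apply Lemma 3.3 to these points $\theta$, and sum the $M$ problems with weights $M^{-1/2}$ as in Lemma 2.2. The linear map

$$x\mapsto M^{-1/2}\sum_\sigma(\operatorname{Re}q^{(\sigma)})\sigma$$

has norm one, since its adjoint is an isometry. Under this map, the orbit stays within $\eta$ of $0$ up to time $N_1$. Later it passes within $\eta$ of each target, in the given order.

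Now split the indices into consecutive nonempty finite groups $I_1,I_2,\dots$ such that $\|2^kw_j\|\le c_3/2$ for $j\in I_k$. Let $\eta^{(k)}$ be the least $\eta_j$ with $j\in I_1\cup\dots\cup I_k$. Inductively, apply the preceding construction to the targets $2^kw_j$, $j\in I_k$, with tolerance $\eta^{(k)}$. This gives an orbit $x_n^{(k)}$, a map $\Lambda_k$ and times $n_j$, $j\in I_k$. At stage $k$, choose $N_1$ beyond all earlier times, and so large that

$$\|x_n^{(l)}\|\le\eta^{(k)}\qquad(l<k,\ n>N_1).$$

This is possible because the earlier orbits converge to $0$, by [17, Theorem 3.1].

Sum these problems with weights $2^{-k/2}$, and put $\Lambda x=\sum_k2^{-k/2}\Lambda_kx^k$. Then $\|\Lambda\|\le1$ and $\Lambda x_n=\sum_l2^{-l}\Lambda_lx_n^{(l)}$. For $j\in I_k$, the $l$-th term contributes an error of at most $2^{-l}\eta^{(k)}$ at time $n_j$. The total error is at most $\eta_j$. □

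**Corollary 3.1.** *Let the parameters be admissible, and let $\varepsilon_j\in(0,c_4]$ tend to zero. Then some simple problem in a separable Hilbert space has a subsequence with $\|x_{n_{j+1}}-x_{n_j}\|\ge\varepsilon_j$ for all $j$. In particular, one orbit can have infinite $p$-variation for every finite $p$.*

*Proof.* Take $w_j=(-1)^j\varepsilon_jw$, with $w$ a unit vector, and $\eta_j=\min\{\varepsilon_j,\varepsilon_{j+1}\}/2$. For the last assertion, let $\varepsilon_j=c_4/\log(j+2)$. □

The next theorem shows how sparsely the orbit must be sampled to recover a uniform bound.

**Theorem 3.3.** *Let the parameters be admissible and satisfy (P), and let $1\le n_1<n_2<\cdots$.*

(i) *If $n_{k+1}/n_k\to1$, then $J_{\varepsilon_0}(\{x_{n_k}\})$ is unbounded over simple problems in $\mathbb R^8$.*

(ii) *Suppose that $\alpha_n$ is nonincreasing, $\beta_n$ and $\delta_n$ are constant, and $n_{k+1}\ge\varsigma n_k$ for some $\varsigma>1$. Then every normalized problem with $\mu\kappa\le\tau$ satisfies*

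$$J_\varepsilon(\{x_{n_k}\})\lesssim\varepsilon^{-2}\Big(1+\frac{\log(2/\varepsilon)}{\log\varsigma}\Big),\qquad0<\varepsilon\le1 .$$

*Proof.* (i) Fix $\Theta>0$, and take

$$r=\tfrac14,\qquad D=KN^a,\qquad\omega=\Theta/N,\qquad g=\min\{c_0,c_2/(8K\Theta)\}.$$

For large $N$, conditions (10) and (15) hold, so (16) applies with $\varepsilon=\varepsilon_0$. The gaps between sampling times that meet $[N/2,N]$ are $o(N)$. By (12), the sampled phases in this interval increase in steps of at most $1$, and by at least $\vartheta\Theta/5$ in total. This gives at least $\lfloor\vartheta\Theta/(5\pi)\rfloor$ fluctuations, and $\Theta$ is arbitrary.

(ii) We compare the orbit with itself at two times, a device from nonlinear semigroup theory [8]. Now $\mu_n=\mu$, so the four monotone operators of Section 2 do not depend on $n$. By monotonicity and (3),

$$\langle\Gamma_j^k,\xi_j^k-x_l\rangle\ge\langle\Gamma_l^k,x_j-x_l\rangle-O(\varrho_j\varrho_l+\varrho_l^2).$$

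Insert this in (4) with $n=j$ and $w=x_l$. Use the identity in (3), and absorb $O(\varrho_j\varrho_l)$ by Young's inequality. We obtain

$$\begin{aligned}\|x_{j+1}-x_l\|^2\le{}&(1-\alpha_j)\|x_j-x_l\|^2+\alpha_j\big(\|\bar u-x_l\|^2-\|\bar u-x_j\|^2\big)\\&+\|x_j-x_l\|^2-\|x_j-x_{l+1}\|^2+O(\alpha_j^2+\alpha_l+\varrho_l^2).\end{aligned}\tag{17}$$

Let $Q$ be a large integer and put $b=\min\{a,1/K\}$. For $n\ge Q^2$, set $n_*=\lceil n/Q\rceil$ and

$$\pi_n(l)=\alpha_l\prod_{l<j<n}(1-\alpha_j)\quad(n_*\le l<n),\qquad\Delta_n=\sum_l\pi_n(l)\|\bar u-x_l\|^2\in[0,4].$$

By (P),

$$\sum_l\pi_n(l)=1-\prod_{n_*\le j<n}(1-\alpha_j)=1-O(Q^{-b}).$$

The sequence $\pi_n(\cdot)$ is a product of two monotone sequences, bounded by $\alpha_{n_*}$ and by $1$. Summation by parts therefore gives

$$\sum_l\pi_n(l)(F_l-F_{l+1})=O(\alpha_{n_*})\quad\text{whenever }0\le F_l\le4 .$$

In particular, (5) implies $\sum_l\pi_n(l)\varrho_l^2\lesssim\alpha_{n_*}$.

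Let $n\ge Q^2$ and $n'\ge Q^2n$, and put $E_j=\sum_l\pi_{n'}(l)\|x_j-x_l\|^2$. For $n_*\le j<n$, (P) gives $\alpha_j^2+\alpha_{n'_*}\lesssim Q^{-a}\alpha_j$. Multiplying (17) by $\pi_{n'}(l)$ and summing over $l$, we get

$$E_{j+1}\le(1-\alpha_j)E_j+\alpha_j\big(\Delta_{n'}-\|\bar u-x_j\|^2+O(Q^{-b})\big).$$

Iterating from $n_*$ to $n$ yields

$$\sum_l\pi_{n'}(l)\|x_n-x_l\|^2\le\Delta_{n'}-\Delta_n+O(Q^{-b}).\tag{18}$$

Choose $Q$ so that the error in (18) is at most $\varepsilon^2/16$ and $\sum_l\pi_n(l)\ge1/2$ for all $n\ge Q^2$. This is possible with $\log Q\lesssim\log(2/\varepsilon)$.

Take any finite list of $\varepsilon$-fluctuations of $\{x_{n_k}\}$, and retain every $P$-th pair, where $P=1+\lceil2\log Q/\log\varsigma\rceil$. Denote the retained pairs of times by $(k_j,k_j')$. Then $k_1\ge Q^2$ and $k_{j+1}\ge Q^2k_j'$. Apply (18) to $n=k_j$ and $n=k_j'$, and add. For either $n'\in\{k_{j+1},k'_{j+1}\}$, this gives

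$$\varepsilon^2/4\le2\Delta_{n'}-\Delta_{k_j}-\Delta_{k_j'}+\varepsilon^2/8 .$$

Average over the two choices of $n'$. The numbers $\Delta_{k_j}+\Delta_{k_j'}\in[0,8]$ then increase by at least $\varepsilon^2/8$ at each step. So at most $1+64/\varepsilon^2$ pairs were retained, and the list has at most $P(2+64/\varepsilon^2)$ members. □

**Remark 3.2.** Let $\alpha_n=2/(n+3)$, let $\beta_n$ and $\delta_n$ be constant, and consider a simple problem in which $S$ is nonexpansive. The maps $x_n\mapsto z_n$ and $u_n\mapsto x_{n+1}$ are then fixed nonexpansive maps, so

$$\|x_{n+1}-x_n\|\le(1-\alpha_n)\|x_n-x_{n-1}\|+2|\alpha_n-\alpha_{n-1}| .$$

As in Sabach and Shtern [15], induction gives $\|x_{n+1}-x_n\|\le6/(n+3)$. Sample at $n_1=1$ and $n_{k+1}=\lceil e^{\varepsilon/18}n_k\rceil$. Every $x_n$ with $n\ge1$ is within $\varepsilon/3$ of the latest sampled iterate. By Theorem 3.3(ii), $J_\varepsilon(\{x_n\})$ is bounded uniformly over these problems. With the same parameters and any admissible $L>1$, the worst case over simple problems grows like $\sqrt N$ for each fixed $\varepsilon\le\varepsilon_0$.

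## 4. Conclusion

No admissible choice of parameters turns the strong convergence theorem of [17] into a uniform fluctuation bound or a finite variation estimate. For normalized problems with power weights, the bound that follows from the basic descent inequality is optimal in both $N$ and $\varepsilon$, already in $\mathbb R^8$. With nonincreasing power weights and constant steps, uniform bounds hold along lacunary times and fail when consecutive sampling ratios tend to one. We have not determined the least dimension in which the lower bounds hold.
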